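# A Rank-One Correction for Valid Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive state representation (PSR) is valid if the numbers it predicts are probabilities. Wolfe (2010) characterized validity by constraints on the model parameters, and proved that every valid model has an equivalent parameterization of the same size that obeys a simpler set of constraints. His proof reduces the model to minimal size and then pads it with zeros. We prove the same theorem by adding an explicit term of rank at most one to each parameter matrix and checking two identities. The argument needs no basis, projection, inverse or minimization, and it preserves the state at every history. We also include short proofs of Wolfe's characterization and of the convexity of the set of valid states.

&nbsp;

A predictive state representation (Littman, Sutton, & Singh 2001) models a controlled dynamical system by finitely many vectors and matrices, whose products give the probabilities of future observations. Arbitrary vectors and matrices need not give probabilities, so one would like to know which parameters a learning algorithm may choose. Wolfe (2010) gave necessary and sufficient constraints, which refer to a basis that varies with the parameters. His main theorem (Theorem 8 there) removes that dependence: fixed matrix equations can be imposed instead, with no change in the predictions or the size of the model.

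Wolfe's proof goes through minimization, a technique that dates from the work of Schützenberger (1961) on weighted automata. Thon & Jaeger (2015) place those automata, PSRs and observable operator models (Jaeger 2000) in one framework. For finite horizons, related normal forms are given by Liu *et al.* (2022, Theorem C.1) and, through singular value decompositions, by Altabaa & Yang (2024, Proposition 2). Every earlier route to Wolfe's theorem that we know begins by finding a subspace generated by the histories or the tests.

This paper gives a proof with no such step. For each action, one vector measures the failure of the matrices to conserve probability. Validity makes that vector orthogonal to every state the model reaches, so the failure can be cancelled without affecting any prediction. The device that cancels it is old. It is the rank-one update with which Broyden (1965) imposes a linear equation on a matrix, and it has the same form as the dangling-node correction in PageRank (Langville & Meyer 2004). Our contribution is the observation that this update leaves the predictions of a valid PSR intact, and can therefore replace the whole reduction. No cited result is used in the proofs.

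## 1 Background

Let $A$ and $O$ be finite, nonempty sets of actions and observations. A *sequence* is a word $h=a_1o_1\ldots a_ko_k$, and $\phi$ is the empty sequence. A sequence is called a history when it describes the past and a test when it describes the future.

**Parameters:** A set of *parameters of size $n$* is a collection $\mathcal M=\{u_\phi,m_{ao},M_{ao}:a\in A,\ o\in O\}$, with $u_\phi,m_{ao}\in\mathbb R^n$ and $M_{ao}\in\mathbb R^{n\times n}$. The vector $u_\phi$ is the initial state. The entries need have no interpretation of their own, so the definition covers both linear PSRs and transformed PSRs (Rosencrantz, Gordon, & Thrun 2004).

**Predictions:** The parameters assign a vector $u_h$ and a *prediction* $p(h)$ to every sequence by

$$u_{hao}^\top \stackrel{\text{def}}{=} u_h^\top M_{ao},\qquad p(\phi)\stackrel{\text{def}}{=}1,\qquad p(hao)\stackrel{\text{def}}{=}u_h^\top m_{ao}.$$

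Our $p(h)$ is Wolfe's $p(h|\phi)$. When $p(h)\neq0$, the state at $h$ is $u_h/p(h)$, and the prediction for a test $t$ from $h$ is $p(ht)/p(h)$. Two sets of parameters are *equivalent* if they define the same function $p$.

## 2 The Validity Constraints

Parameters are *valid* if their predictions are non-negative, normalized and consistent:

$$\forall h,\qquad p(h)\ge0, \tag{1}$$

$$\forall k\ge1,\ a_1,\ldots,a_k,\qquad \sum_{o_1,\ldots,o_k}p(a_1o_1\ldots a_ko_k)=1, \tag{2}$$

$$\forall h,a,\qquad \sum_o p(hao)=p(h). \tag{3}$$

The case $h=\phi$ of Equation 3 is

$$\forall a,\qquad u_\phi^\top\sum_o m_{ao}=1. \tag{4}$$

More generally, put $e_a\stackrel{\text{def}}{=}\sum_o m_{ao}$. By the definition of $p(hao)$, Equation 3 can be written as

$$\forall h,a,\qquad u_h^\top e_a=p(h). \tag{5}$$

A *history basis* is a set $H^*$ of sequences whose vectors $u_h$ form a basis for the span of all the $u_h$. It has at most $n$ members. The following characterization combines Theorems 1 and 3 of Wolfe (2010), and its proof is a condensed form of his. Section 3 does not depend on it.

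**Theorem 1.** *Let $H^*$ be a history basis. The parameters are valid if and only if they satisfy Equations 1 and 4 and*

$$\forall h\in H^*,a,o,a',\qquad p(hao)=\sum_{o'}p(haoa'o'). \tag{6}$$

*Proof.* Equations 4 and 6 are instances of Equation 3, so the conditions are necessary. Conversely, the difference

$$p(hao)-\sum_{o'}p(haoa'o')=u_h^\top\left(m_{ao}-M_{ao}e_{a'}\right)$$

is linear in $u_h$. If it vanishes on $H^*$, it vanishes for every $h$. This gives Equation 3 for nonempty sequences, and Equation 4 gives it for $\phi$. Using Equation 3 to sum out $o_k,\ldots,o_1$ in turn reduces the sum in Equation 2 to $p(\phi)=1$. □

## 3 The Simplified Constraints

Wolfe's *simplified constraints* consist of Equations 1 and 4 together with

$$\forall a,o,a',\qquad m_{ao}=M_{ao}\sum_{o'}m_{a'o'}. \tag{7}$$

They imply validity, since Equation 7 makes the difference in the preceding proof zero. Section 3.1 proves that they can be imposed on any valid model. Section 3.2 compares the proof with proofs by reduction.

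### 3.1 Equivalent Parameters by a Rank-One Correction

**Theorem 2** (Wolfe 2010, Theorem 8)**.** *Every valid set of parameters is equivalent to a set of the same size that satisfies Equations 1, 4 and 7.*

*Proof.* Fix any action $a_0$ and let $e=e_{a_0}$. By Equation 5, $u_h^\top e=p(h)$ for all $h$. In particular, $u_\phi^\top e=1$. Define $\mathcal Z=\{u_\phi,z_{ao},Z_{ao}\}$ by

$$d_a\stackrel{\text{def}}{=}e-\sum_oM_{ao}e,\qquad Z_{ao}\stackrel{\text{def}}{=}M_{ao}+\frac{d_au_\phi^\top}{|O|},\qquad z_{ao}\stackrel{\text{def}}{=}Z_{ao}e. \tag{8}$$

- *$\mathcal Z$ satisfies Equation 7.* Since $u_\phi^\top e=1$, for every action $a'$ we have
$$\sum_{o'}z_{a'o'}=\sum_{o'}M_{a'o'}e+d_{a'}=e.$$
Equation 7 for $\mathcal Z$ is therefore just the definition of $z_{ao}$.

- *$\mathcal Z$ is equivalent to $\mathcal M$.* By Equation 3, for every $h$ and $a$ we have
$$u_h^\top d_a=u_h^\top e-\sum_ou_{hao}^\top e=p(h)-\sum_op(hao)=0.$$
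Hence $u_h^\top Z_{ao}=u_{hao}^\top$, and by induction on length $\mathcal Z$ generates the same vectors $u_h$ as $\mathcal M$. Its prediction for $hao$ is $u_h^\top Z_{ao}e=u_{hao}^\top e=p(hao)$.

Equations 1 and 4 concern only predictions, so they pass from $\mathcal M$ to $\mathcal Z$. □

The proof gives somewhat more than the statement. The state at every history is unchanged, and the sums $\sum_o z_{ao}$ are the same for all actions. Computing $\mathcal Z$ takes on the order of $|A||O|n^2$ arithmetic operations.

The weights $1/|O|$ in Equation 8 can be replaced by any weights on $O$ that sum to one. If all the weight is put on one observation, only one matrix per action changes, and the proof uses nothing but addition, subtraction and multiplication.

### 3.2 Comparison with Reduction

Wolfe compresses the model along a history basis and along a test basis, each time with a pseudoinverse and an induction (his Lemmas 5 and 6). He iterates until the model is minimal (Theorem 7), derives Equation 7 by inverting a basis matrix (Theorem 4), and restores the size with zeros (Theorem 8). The proof above needs none of these steps.

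The reduction argument can itself be shortened, so we also compare with the shortest version we know. That version forms the span $V$ of all the $u_h$, takes the orthogonal projection $P$ onto $V$, and uses the parameters $\{u_\phi,Pm_{ao},PM_{ao}\}$. Invariance of $V$ gives $PM_{ao}P=PM_{ao}$, and validity gives $P(m_{ao}-M_{ao}e_{a'})=0$. Together these yield Equation 7, and an induction yields equivalence.

Our proof keeps the induction and one orthogonality computation. It dispenses with the subspace, its invariance and the existence of the projection. As a result, the new parameters are polynomials in the old ones, whereas the projection is not even continuous in them.

For example, take one action and one observation, and let

$$u_\phi=\begin{bmatrix}1\\ \alpha\end{bmatrix},\qquad m=\begin{bmatrix}1\\ \beta\end{bmatrix},\qquad M=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad \alpha\beta=0.$$

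The sequence of length $k\ge1$ has prediction $1+2^{k-1}\alpha\beta=1$, so these parameters are valid. Equation 7 holds exactly when $\beta=0$. The projection is the identity when $\alpha\ne0$ and is $\operatorname{diag}(1,0)$ when $\alpha=0$. Thus $PM$ jumps along the line $\beta=0$, where no repair is needed. Equation 8 handles the whole family with one formula,

$$Z=\begin{bmatrix}1&0\\-\beta&2\end{bmatrix},\qquad z=m,$$

which changes nothing when $\beta=0$.

## 4 Valid State Vectors

Now fix the $m_{ao}$ and $M_{ao}$, and let $S$ be the set of initial states that make them valid. The first assertion below is Theorem 9 of Wolfe (2010), proved in essentially his way. The second says that a single correction serves all of $S$.

**Theorem 3.** *The set $S$ is convex. If $z_{ao}$ and $Z_{ao}$ are defined by Equation 8 from any one $u_\phi\in S$, then $\{s,z_{ao},Z_{ao}\}$ is equivalent to $\{s,m_{ao},M_{ao}\}$ for every $s\in S$.*

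*Proof.* Each prediction is an affine function of the initial state. Equations 1–3 are therefore affine equations and inequalities, and their solution set is convex.

Let $s\in S$, and let $v_h$ and $q(h)$ be the vectors and predictions of $\{s,m_{ao},M_{ao}\}$. The vectors $e$ and $d_a$ do not depend on the initial state. Equations 5 and 3, applied to $s$, give $v_h^\top e=q(h)$ and $v_h^\top d_a=0$. Hence $v_h^\top Z_{ao}=v_{hao}^\top$ and $v_h^\top z_{ao}=q(hao)$. Equivalence follows by induction, as in Theorem 2. □

## 5 Summary and Future Work

We proved Wolfe's theorem on simplified constraints, for valid parameters of any size and rank, by an explicit correction that preserves both states and predictions.

The correction does not help to check Equation 1. Whether given parameters ever make a negative prediction is undecidable (Denis & Esposito 2004; Wiewiora 2008; see Srinivasan *et al.* 2020 for a discussion). On the other hand, the first half of the proof of Theorem 2 uses only $u_\phi^\top e=1$. Equation 8 therefore imposes Equations 4 and 7 on any parameters with that normalization, including invalid ones estimated from data. The predictions of such a model may change, and it would be useful to bound that change in terms of the vectors $d_a$.
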